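# Limited Local Search and Its Probability of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

A local search that cannot afford to examine an exact neighborhood may stop short of the global optimum. We study the worst-case trade between the length of the search and its probability of success, for an unknown linear cost on a known set of 0-1 vectors in $R^n$. The search learns only by comparing trial solutions with its current solution, and it moves only to better solutions. It may start at random, choose its trials adaptively, and pass over an improvement. Only comparisons are counted.

For $2\le k\le\sqrt n$, every such problem has a search that makes at most $2^{n/k}$ comparisons and, for every cost, reaches an optimum with probability at least $n^{-O(k\log k)}$. On some problems no search of that length can guarantee a probability above $4\cdot2^{-k/200}$. The ratio of comparisons to probability of success can therefore always be made $2^{O(\sqrt n\log n)}$, and must sometimes be $2^{\Omega(\sqrt n)}$.

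## I. Introduction

An improvement algorithm holds one feasible solution, compares others with it, and from time to time exchanges it for a better one. There are two things one may ask of such an algorithm:

a) that it be *certain* to reach a global optimum, wherever it starts, or

b) that it have a *reasonable chance* of doing so, in which case it can be run many times from random starts.

Savage, Weiner and Krone (11) settled the first question for neighborhood search with linear costs. The neighborhood of each solution $s$ must contain the set $O(s)$ of its neighbors on the convex hull of the feasible solutions. These sets can be enormous. For the traveling salesman problem on $r$ cities they have $r^{\Omega(r)}$ members (13). Further obstacles for that problem were found by Papadimitriou and Steiglitz (6,7).

The report (11) ends with a suggestion about the second question: a search able to examine only a fraction $f$ of $O(s)$ might still reach the optimum with a probability far above $f$. Savage (10) gave a method for estimating the probability that a local optimum is global. We know of no earlier guarantee of this kind that holds for all sets of 0-1 vectors and all costs.

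The main result of this work is such a guarantee. It concerns searches that choose their own start, select their trials adaptively from all feasible solutions, and need not accept the first improvement they find. For every set of 0-1 vectors in $R^n$ and every $2\le k\le n/(64\log n)$, some search of this kind makes at most $2^{n/k}$ comparisons and succeeds with probability at least $n^{-O(k\log k)}$, whatever the costs.

Suppose, for example, that every $O(s)$ has at least $2^{\gamma n}$ members for a fixed $\gamma>0$. Then the number of solutions examined can be an *exponentially* small fraction of $|O(s)|$ while the probability of success is only *polynomially* small. We also show that for $k\le\sqrt n$ the guarantee is best possible, apart from logarithmic factors in the exponent. These are statements about comparisons. We do not bound the computation needed to choose them.

The closest earlier result is that of Cohen-Addad et al. (2), who use the inference method of Kane, Lovett, Moran and Zhang (see (5)). They show that $O(n^2\log^2n)$ comparisons suffice if *any* two feasible solutions may be compared. An improvement algorithm lacks this freedom. Once it has risen above two solutions, it can no longer compare them with each other. Doerr and Lengler (3) studied a related restriction, elitism, for evolutionary algorithms, and showed that it can be exponentially expensive to demand a probability of success above one half. Our two theorems determine, up to a logarithm in the exponent, the worst-case price of the restriction to improving moves for linear 0-1 problems.

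## II. The Class of Problems Considered and Limited Search

We use the terminology of (11). A *subset problem* is a non-empty set $S\subseteq\{0,1\}^n$ of feasible solutions. A *parameter* $x\in R^n$ gives each solution the cost $c(s)=s\cdot x$, which is to be maximized. We call $t$ *better* than $s$ if $c(t)>c(s)$. The parameter is an arbitrary real vector, and ties are allowed.

Definition: A *$T$-limited search* on $S$ is a randomized procedure that knows $S$ but not $x$. It chooses a starting solution, which becomes the *current solution*. At most $T$ times it chooses a *trial solution* in $S$, and is told whether the trial is better than, tied with, or worse than the current solution. It may replace the current solution by any trial reported to be better than it. Each choice may depend on all earlier answers.

Definition: The *convergence probability* of a limited search is the minimum, over all $x$, of the probability that its last current solution is optimal.

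We make two remarks.

1: The search need not know that it has succeeded. If its convergence probability is $p$, the best result of $\lceil1/p\rceil$ independent runs is optimal with probability at least $1-1/e$. Thus $T/p$ measures the total effort.

2: The choice of start must be left to the search. Suppose that the start $s$ is prescribed. By the corollary to Theorem 2 of (11), for each $t\in O(s)$ some parameter makes $t$ uniquely optimal and $s$ uniquely second. Every trial other than $s$ and $t$ is then reported worse. Hence for some $t$ the probability of success is at most $T/|O(s)|$. From a prescribed start, the fraction $f$ cannot be beaten.

The idea of our search is simple. It keeps a set $C$ of candidates, moves to a random member of $C$, learns approximately which candidates are better still, and discards the others. The danger is that the optimum may be one of the few candidates wrongly discarded.

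In section III we show that this error can be repaired when $C$ has a property we call irreducibility. In section IV we show that both the repairs and the maintenance of irreducibility require only a few correct guesses. Section V shows that guessing cannot be avoided.

Logarithms are to base 2, and $n$ is assumed to exceed a suitable absolute constant. In sections III and IV we fix a real number $k$ with $2\le k\le n/(64\log n)$, and put

$$N=\lfloor2^{n/(8k)}\rfloor,\qquad\delta=n^{-8}.$$

Notice that $N\ge n^8$ and $\log N\ge n/(9k)$.

## III. Irreducible Sets of Solutions

Notation: For a set $D$ of vectors, $jD$ is the set of sums of $j$ members of $D$, with repetition allowed, and $0D=\{0\}$. We write $nD-nD$ for the set of differences of two members of $nD$.

Definition: A non-empty set $D$ *governs* a set $C$ if $C$ can be covered by at most $N$ translates of $nD-nD$.

If the cost is nearly constant on $D$, it is nearly constant on each of these translates. Every non-empty set governs itself, and a set that governs $C$ governs every subset of $C$.

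The first lemma shows that one cannot pass many times from a set to a subset that fails to govern it. Its first step is Ruzsa's covering argument (9).

Lemma 1: Let $S\supseteq C_0\supseteq C_1\supseteq\dots\supseteq C_\ell$ be non-empty sets such that no $C_{i+1}$ governs $C_i$. Then $\ell<n$ and $\ell<100k\log k$.

Proof: Fix $i$, and choose a maximal set $U\subseteq C_i$ for which the sets $u+nC_{i+1}$, $u\in U$, are disjoint. By maximality, every member of $C_i$ lies in $u+nC_{i+1}-nC_{i+1}$ for some $u\in U$. Hence $|U|>N$.

For $j\le n$ the sets $u+jC_{i+1}$ are also disjoint, as one sees by adding $n-j$ copies of a fixed member of $C_{i+1}$. They all lie in $(j+1)C_i$, so

$$|(j+1)C_i|\ge N\,|jC_{i+1}|.$$

With $m=\min(\ell,n)$ this gives

$$(m+1)^n\ge|mC_0|\ge N|(m-1)C_1|\ge\dots\ge N^m.$$

Since $N>n+1$, we cannot have $m=n$. Thus $\ell<n$, and taking logarithms gives $\ell\le9k\log(\ell+1)$.

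The function $\ell/\log(\ell+1)$ is increasing. At $\ell=100k\log k$ we have $\ell+1\le128k^2\le k^9$, so its value there is at least $100k/9>9k$.

QED

Definition: A non-empty set $C$ is *irreducible* if it is governed by every subset having at least $\delta|C|$ members.

Lemma 2: Every non-empty $B\subseteq S$ has a partition into at most $n^9$ non-empty parts, such that one part is irreducible and none of the others governs $B$.

Proof: Begin with $B$. While the remaining set is not irreducible, remove from it a subset that contains at least a fraction $\delta$ of it and does not govern it. This subset is proper, and it does not govern $B$. There are at most $\delta^{-1}\ln|S|\le0.7n^9$ removals.

QED

We fix one such partition for every $B$. Its final irreducible part is the *core* of $B$, and the other parts are the *fragments* of $B$. None of these sets depends on $x$.

We turn now to the costs. Given $x$, fix an optimal solution $s^*$, and call $g(s)=c(s^*)-c(s)$ the *gap* of $s$. The next lemma is a crude form of a lemma of Goemans on geometric sequences of subset sums, reported by Radzik (8).

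Lemma 3: For every $x$, the non-optimal solutions can be divided into at most $n^5$ *layers* so that $|c(s)-c(t)|\le g(s)/n^3$ whenever $s$ and $t$ lie in the same layer.

Proof: Let $t_1$ have the least positive gap. Let $t_{i+1}$ have the least gap that is at least $2g(t_i)$, for as long as there is one. Suppose that this produces $t_1,\dots,t_m$.

Each $g(t_i)$ exceeds the sum of its predecessors. The $2^m$ subset sums of the vectors $s^*-t_i$ therefore have distinct inner products with $x$. Each coordinate of such a sum has at most $m+1$ possible values, so $2^m\le(m+1)^n$. Hence $m<n^2$.

Every positive gap lies in one of the intervals $[g(t_i),2g(t_i))$. Divide each of these into $n^3$ equal subintervals to obtain the layers.

QED

Definition: A *box* is a set of the form

$$\Big\{v_0+\sum_{i=1}^d\alpha_i(v_i-v_0):\ -1\le\alpha_i\le1\Big\},$$

where $0\le d\le n$ and $v_0,\dots,v_d\in S$. A subset of $R^n$ is *simple* if it is a box or a Boolean combination of two open half-spaces.

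We need a standard fact about sampling, due in essence to Vapnik and Chervonenkis (12). A proof is given in the appendix.

Lemma 4: For every non-empty $C\subseteq S$ there is a list $Q(C)$ of $N^5$ members of $C$, possibly with repetitions, having the following property. For every simple set, the fraction of $Q(C)$ and the fraction of $C$ that lie in it differ by at most $N^{-2}$.

These lists are also fixed in advance. The last lemma of the section shows what can be learned from two current solutions of nearly equal cost. Its conclusion covers every member of $C$, whether sampled or not.

Lemma 5: Let $C$ be irreducible. Let $s^-$ and $s$ be solutions such that at least $2\delta|C|$ members of $C$ have cost in the interval $[c(s^-),c(s)]$. From the outcomes of comparing the members of $Q(C)$ with $s^-$ and with $s$, one can construct a partition of $C$ into at most $N$ *classes*, such that costs within a class differ by at most $4n^2(c(s)-c(s^-))$.

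Proof: Put $w=c(s)-c(s^-)$. The outcomes identify the set $V$ of members of $Q(C)$ whose cost lies in the interval. By lemma 4 they make up a fraction at least $2\delta-N^{-2}$ of the list.

Let $d$ be the affine dimension of $V$, and take any $v_0\in V$. Choose $v_1,\dots,v_d\in V$ to maximize the $d$-dimensional volume of the parallelepiped spanned by the vectors $v_i-v_0$. By Cramer's rule, the box on these points contains $V$. (This is the barycentric spanner construction of (1).)

Let $D$ be the set of members of $C$ in this box. A second use of lemma 4 gives

$$|D|\ge(2\delta-2N^{-2})|C|\ge\delta|C|,$$

so $D$ governs $C$. Cover $C$ by at most $N$ translates of $nD-nD$, and assign each member of $C$ to one translate containing it. This defines the classes.

Costs on $V$ differ by at most $w$. Hence costs on $D$ differ by at most $2nw$, and costs on a translate of $nD-nD$ differ by at most $4n^2w$.

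QED

## IV. A Limited Search for Every Subset Problem

The search is built from three operations.

To *go to* $t$, take $t$ as the start if there is no current solution yet. Otherwise compare $t$ with the current solution. Move to $t$ if it is better, stay if it is tied, and halt if it is worse. Unless the search halts, the comparisons that follow have the same outcomes as comparisons with $t$.

To *guess a part* of $B$, choose the core with probability $1-n^{-3}$, and otherwise choose a fragment uniformly at random. If there are no fragments, choose the core.

To *descend* from $B$, guess a part of $B$. If it is a fragment, guess a part of that fragment, and continue in this way until a core is chosen. This core is the result of the descent. No comparisons are made.

The search first obtains a set $C$ by descending from $S$. It then performs $n^2$ rounds, each as follows.

Step 1: Draw $s$ uniformly from $C$. Declare the round *special* with probability $n^{-3}$, and *ordinary* otherwise.

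Step 2: If the round is special, draw $s^-$ uniformly from $C$, go to $s^-$, and try every member of $Q(C)$.

Step 3: Go to $s$ and try every member of $Q(C)$. By some fixed rule, choose a vector $y$ such that a member $t$ of $Q(C)$ satisfies $t\cdot y>s\cdot y$ exactly when it was reported better. Such a vector exists, since $x$ is one. Put

$$H=\{t\in C:\ t\cdot y>s\cdot y\}.$$

Step 4: If the round is ordinary, replace $C$ by the result of a descent from $H$. This ends the round.

Step 5: If the round is special, construct the classes of lemma 5. Toss a fair coin to decide whether $B$ is to be $C\setminus H$ or the result of a descent from $H$. Then make repeated *passes*. In a pass, try every member of $Q(X)$ for every part $X$ of $B$, and proceed as follows.

a) If one of these trials is not better than the current solution, delete its entire class from $B$ and begin a new pass.

b) If all of them are better, guess a part of $B$. If it is a fragment, replace $B$ by it and begin a new pass. If it is the core, replace $C$ by it and end the round.

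The search halts at its current solution whenever an instruction cannot be carried out. This may happen, for instance, because a set is empty or because the set $D$ in the construction of lemma 5 does not govern $C$.

Lemma 6: At most $100k\log k$ fragments are chosen in a run, and at most $2^{n/k}$ comparisons are made.

Proof: The fragments chosen during a run form a decreasing chain. Each fails to govern some subset of its predecessor, and so fails to govern the predecessor itself. The first fails to govern $S$. By lemma 1 their number is less than both $100k\log k$ and $n$.

A class can be deleted only once in a round, so a round has at most $N+n$ passes. The total number of comparisons is at most

$$n^2\big(2(N^5+1)+(N+n)n^9N^5\big)\le3n^{11}N^6\le N^8\le2^{n/k}.$$

QED

To analyze the search, fix $x$ and $s^*$. We describe a *guided run*, in which $s$ is still drawn uniformly from $C$ but the other choices are made with knowledge of $x$. We will show that the guided run usually succeeds, and that the true search imitates it often enough.

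The guided run maintains the following condition at the start of each round.

(I) The set $C$ is irreducible and contains $s^*$. If there is a current solution, all but at most $|C|/N$ members of $C$ are better than it.

Whenever a part is to be guessed, the guided run takes the part containing $s^*$. Thus (I) holds in the first round.

For a non-optimal $s\in C$, let $W(s)$ be the set of members of $C$ that lie in the layer of $s$ and are not better than $s$. Call $s$ *isolated* if $|W(s)|<4\delta|C|$.

If the solution $s$ drawn in step 1 is optimal, the guided run declares the round ordinary, goes to $s$, and ends in *success*. Otherwise, if $s$ is isolated or is not better than the current solution, it ends in *failure*. In the remaining case it proceeds as in the next lemma.

Lemma 7: Suppose that (I) holds, and that $s$ is neither optimal nor isolated and is better than the current solution, if there is one. Let $A$ be the set of members of $C$ better than $s$. Then the round can be completed so that the new set $C'$ satisfies (I) and $|C'|\le\frac43|A|$. If this is done by a special round, then any of at least $\delta|C|$ choices of $s^-$ will serve, and $|C'|\le|C|/N$.

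Proof: The set $H$ of step 3 is determined by $C$, $s$ and $x$, whether the round is special or not. The sets $H$ and $A$ agree on $Q(C)$. By lemma 4 they differ in at most $|C|/N^2$ members.

If $s^*\in H$, let $E$ be the core obtained by descending from $H$, always taking the part that contains $s^*$. There are two cases.

Case 1: $s^*\in H$, and at most $|E|/N$ members of $E$ lie outside $A$. Declare the round ordinary. Then $C'=E$ satisfies (I).

Case 2: Otherwise. Declare the round special. We first choose $B$, then $s^-$, and then follow the passes.

If $s^*\notin H$, take $B=C\setminus H$, so that $|B\cap A|\le|C|/N^2$. If $s^*\in H$, take $B=E$. Then

$$|E|/N<|E\setminus A|\le|C|/N^2,$$

so $|B|\le|C|/N$. In either event $s^*\in B$.

List $W(s)$ in order of increasing cost, and consider its first $\lceil|W(s)|/2\rceil$ members. If $s^-$ is one of them, at least $2\delta|C|$ members of $C$ have cost in $[c(s^-),c(s)]$. By (I), at least $2\delta|C|-|C|/N\ge\delta|C|$ of these choices are also better than the current solution, if there is one. The guided run draws $s^-$ uniformly from these. It can then go to $s^-$ and to $s$ in turn.

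Since $s^-$ and $s$ share a layer, lemmas 3 and 5 show that costs within a class differ by at most $4g(s)/n<g(s)$. Every member of the class of $s^*$ is therefore better than $s$, and this class is never deleted.

The passes thus end with a core $C'$ that contains $s^*$, and every member of $Q(C')$ is better than $s$. By lemma 4, at most $|C'|/N^2$ members of $C'$ lie outside $A$. So (I) holds.

Finally, $C'$ is a subset of the original $B$. If $B$ was $E$, then $|C'|\le|C|/N$. If $B$ was $C\setminus H$, then $|C'|\le2|B\cap A|\le|C|/N$.

In both cases $(1-1/N)|C'|\le|A|$, which gives $|C'|\le\frac43|A|$.

QED

We can now prove the main result.

Theorem 1: Let $n$ be sufficiently large and let $2\le k\le n/(64\log n)$. Every subset problem in $R^n$ has a $2^{n/k}$-limited search whose convergence probability is at least $n^{-1400k\log k}$.

Proof: Lemma 6 bounds the comparisons. Fix $x$. We first show that the guided run succeeds within $n^2$ rounds with probability at least $1/2$.

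If $s$ is a best isolated solution of some layer, then $W(s)$ contains all the isolated solutions of that layer. Each layer therefore has fewer than $4\delta|C|$ of them. The probability of failure in any one round is at most $4\delta n^5+1/N\le5n^{-3}$.

For uniform $s\in C$, the expected size of $A$ is at most $|C|/2$. Count $|C|$ as zero once the guided run has ended. By lemma 7, each round multiplies the expected size of $C$ by at most $2/3$. The probability that the guided run fails, or is unfinished after $n^2$ rounds, is thus at most

$$5/n+2^n(2/3)^{n^2}<1/2.$$

Now take any successful history of the guided run. We compare its probability under the true search with its probability under guidance. The draws of $s$ have the same probabilities in both. The remaining choices contribute the following factors.

a) Each choice of a core or of an ordinary round contributes at least $1-n^{-3}$. There are at most $3n^2+1$ such choices, so their product is at least $1/2$.

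b) Each choice of a fragment contributes at least $n^{-3}n^{-9}=n^{-12}$. By lemma 6 there are at most $100k\log k$ of these.

c) In each special round, the declaration, the draw of $s^-$ and the coin toss together contribute at least $n^{-3}\delta/2\ge n^{-12}$. Such a round divides $|C|$ by at least $N$, and no round enlarges $C$. There are therefore at most $n/\log N\le9k$ special rounds.

A search that has reached an optimum never leaves it. Summing over the successful histories, we find that the true search ends at an optimum with probability at least

$$\tfrac12\cdot\tfrac12\cdot n^{-12(100k\log k+9k)}\ge n^{-1400k\log k}.$$

QED

A traveling salesman tour uses few of the available edges, so it pays to reduce the dimension before applying the theorem.

Corollary 1: For large $r$, the symmetric traveling salesman problem on $r$ cities has a $2^r$-limited search with convergence probability at least $(\log r)^{-O(r)}$.

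Proof: Of the $n=r(r-1)/2$ edges, choose $n'=\lceil n/\log^2r\rceil$ at random. They include a given optimal tour with probability at least

$$((n'-r)/n)^r\ge(2\log^2r)^{-r}.$$

If they contain no tour, return an arbitrary one. Otherwise apply theorem 1 to the tours within the chosen edges, with $k=n'/r$. Since $k\log k\log n'=O(r)$, this search finds a best such tour with probability at least $2^{-O(r)}$.

QED

By the bound of (13), the ratio $f=2^r/|O(s)|$ is here $r^{-\Omega(r)}$. The probability of success in corollary 1 is therefore at least $f^{o(1)}$, for every matrix of distances.

## V. A Problem on Which Limited Search Rarely Converges

We construct a problem in which the search must make many blind choices in succession. Each is a choice between two regions, one of which is a trap. A single choice of this general kind underlies the barrier at probability one half in (3). The additional task here is to stop the search from investigating a later choice before it has committed itself to the earlier ones.

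Let $d$ and $m$ be positive integers, $M=2^m$ and $K=8M^3$. A *word* is a sequence $a=(a_1,\dots,a_d)$ of *digits* from $\{1,\dots,2M\}$. We put $a_{d+1}=0$.

For each position $j$, each parity $\pi$ and each $e\in\{0,1,2\}$, form the integer that equals $a_j^e(K+a_{j+1})$ if $a_j$ has parity $\pi$, and equals zero otherwise. Each of these $6d$ integers can be written with $5m+6$ bits. The string of all their bits determines $a$, and we take it as the feasible solution representing $a$. This is a subset problem with at most $66dm$ coordinates.

Definition: A *loss function* is a function from digits to $\{0,\dots,4M^2-1\}$ that agrees, on the digits of each parity, with a polynomial of degree at most two.

For any loss functions $\lambda_1,\dots,\lambda_d$ and any $\rho$, the quantity

$$c(a)=-\sum_{j=1}^d\rho^{\,d-j}\,\lambda_j(a_j)\,(K+a_{j+1})$$

is linear in the bits, so it is the cost given by some parameter. Take $\rho$ larger than every possible product $\lambda_j(a_j)(K+a_{j+1})$. Since $\lambda_j(a_j)a_{j+1}<K$, two words are then compared by the following rule.

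(R) Scan the positions $j=1,\dots,d$. At position $j$, the word with the smaller loss is better. If the losses are equal and non-zero, the word with the smaller digit at position $j+1$ is better. If neither test decides, continue the scan.

For a *secret word* $z$, define the *true* loss functions by

$$\lambda_j(a_j)=\begin{cases}1&\text{if }a_j-z_j\text{ is odd},\\(a_j-z_j)^2&\text{if }a_j-z_j\text{ is even}.\end{cases}$$

Then $z$ is the unique optimum. The digits of the wrong parity form the trap, since their loss is smaller than that of every other wrong digit.

Lemma 8: Let $a$ and $b$ be words with non-zero loss at position $j$. In each of the following cases, the outcome of comparing them is unchanged when $\lambda_j$ is replaced by $\mu$.

1. $j>1$, the loss of $a$ at position $j-1$ is non-zero, and $\mu$ is any positive loss function.

2. $\lambda_j$ is the true loss function, $\lambda_j(a_j)=1$, and $\mu$ equals 2 on digits with the parity of $z_j$ and 1 on the others.

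Proof: In the first case, the scan of rule (R) reaches position $j$ only if $a_j=b_j$. The two losses there are then equal and non-zero under either function.

In the second case, either both losses are 1 under both functions, or $a$ has the smaller loss under both.

QED

Theorem 2: Let $n$ be sufficiently large and let $2\le k\le\sqrt n$. There is a subset problem in $R^n$ on which every $2^{n/k}$-limited search has convergence probability at most $4\cdot2^{-k/200}$.

Proof: We may assume that $k\ge200$. Put

$$T=2^{n/k},\qquad d=\lfloor k/200\rfloor,\qquad m=\lceil n/k\rceil+1+2d.$$

Since $k\le\sqrt n$, we have $m\le2n/k$. The problem above thus has at most $n$ coordinates, and we pad it with zeros.

Choose $z$ uniformly. It is enough to bound the probability of success after fixing the random choices of the search, so we assume that the search is deterministic.

Say that $z_j$ is *seen* when it first occurs at position $j$ of the start or of a trial. The search *enters* position 1 at its start. It enters position $j>1$ when its current solution first has the digit $z_{j-1}$ at position $j-1$.

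The entry to position $j$ is *fortunate* if it occurs, $z_j$ has not been seen by that time, and the $j$th digit of the current solution then has the parity of $z_j$. Let $G_j$ be the event that the entries to positions $1,\dots,j$ are all fortunate, and let $G_0$ be certain.

On $G_{j-1}$, the entries to positions $1,\dots,j$ occur in that order, if the last occurs at all. Moreover, from the entry to position $j$ onward the current solution begins with $z_1,\dots,z_{j-1}$. Both statements follow by induction: entry to position $i+1$ requires that $z_i$ have been seen, and an improvement preserves an initial segment of zero losses.

A successful search sees every $z_j$. So one of the following cases holds.

Case 1: For some $j$, the event $G_{j-1}$ holds, $G_j$ does not, and $z_j$ is seen.

Fix $j$, and let $\mu$ be the function in part 2 of lemma 8. Consider the comparisons made before $z_j$ is seen. Those made before the entry to position $j$ are covered by part 1 of the lemma, with $a$ the current solution.

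If the entry occurs during this period, it is not fortunate. The current solution then has zero loss before position $j$ and loss 1 at position $j$. This remains so until $z_j$ is seen, and part 2 of the lemma applies.

Up to and including the choice of the solution in which $z_j$ is seen, the run therefore agrees with the run in which $\lambda_j$ is replaced by $\mu$. The latter run depends on $z_j$ only through its parity, and it examines at most $T+1$ solutions. Given this parity and the other digits of $z$, the digit $z_j$ has $M$ equally likely values. Summing over $j$, the probability of case 1 is at most

$$d(T+1)/M\le d\,4^{-d}\le2^{-d}.$$

Case 2: The event $G_d$ holds.

Fix $j$. Before the entry to position $j$, none of $z_j,\dots,z_d$ has been seen, and no position from $j$ onward has been entered. By repeated use of part 1 of lemma 8, the answers received until then are unchanged if $\lambda_j,\dots,\lambda_d$ are all replaced by the constant 1.

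The run with these replacements depends only on $z_1,\dots,z_{j-1}$. So there is a fixed function $\phi_j$ such that, on $G_d$, the $j$th digit of the current solution at the entry to position $j$ is $\phi_j(z_1,\dots,z_{j-1})$. Hence $G_d$ implies

$$z_j\equiv\phi_j(z_1,\dots,z_{j-1})\pmod2,\qquad j=1,\dots,d.$$

These congruences hold together with probability $2^{-d}$.

The two cases have total probability at most $2^{1-d}\le4\cdot2^{-k/200}$.

QED

Corollary 2: Every subset problem in $R^n$ has a $T$-limited search whose convergence probability $p$ satisfies $T/p\le2^{O(\sqrt n\log n)}$. There are subset problems on which every $T$-limited search with $T\ge1$ has $T/p\ge2^{\Omega(\sqrt n)}$.

Proof: For the first statement, take $k=\sqrt n/\log n$ in theorem 1. For the second, take $k=\sqrt n$ in theorem 2. On that problem, either $T>2^{\sqrt n}$ or $p\le4\cdot2^{-\sqrt n/200}$.

QED

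## VI. Discussion

The size of $O(s)$ is an obstacle to convergence from a prescribed start. Theorem 1 shows that it is a much smaller obstacle to a search that chooses its start and accepts some risk. However large the exact neighborhoods of a subset problem may be, independent runs of a suitable improvement algorithm find the optimum, with constant probability, in a total of $2^{O(\sqrt n\log n)}$ comparisons. Theorem 2 shows that such runs cannot in general approach the polynomial bound of (2).

Our searches go beyond those of (11) in one important respect. Their trials depend on earlier answers and need not belong to $O(s)$. The suggestion at the end of (11) is thus confirmed for adaptive search, with $f$ read as the ratio of the number of solutions examined to $|O(s)|$. We claim no such result for neighborhoods fixed in advance, or for a search that must accept the first improvement it finds. Theorem 2 does apply to these more restricted searches, provided that they learn only by comparison with the current solution.

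Two quantitative questions remain. First, our bounds match, up to logarithms in the exponent, only for searches of length at least $2^{\sqrt n}$. We do not know the best convergence probability for searches of polynomial length.

Second, theorem 1 is stated in terms of the dimension, so corollary 2 is no better than enumeration when $|S|\le2^{\sqrt n}$. In the proof, the number of special rounds is already at most $\log|S|/\log N$. If the number of fragments could be controlled in the same way, the traveling salesman problem would admit a search whose total effort is subexponential in the number of cities.

## Appendix

Proof of lemma 4: Open half-spaces in $R^n$ have Vapnik-Chervonenkis dimension $n+1$, so they cut out at most $(|S|+1)^{n+1}$ different subsets of $S$ (12). There are at most $(n+1)|S|^{n+1}$ boxes. The simple sets therefore cut out $2^{O(n^2)}$ different subsets of $S$.

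Draw $q=N^5$ members of $C$ independently and uniformly. By Hoeffding's inequality (4), the fraction of the draws lying in a fixed set differs from its expectation by more than $\epsilon$ with probability at most $2e^{-2q\epsilon^2}$. For $\epsilon=N^{-2}$ this is $2e^{-2N}$.

Since $N\ge n^8$, the sum of these probabilities over all the subsets is less than 1. Some list of draws therefore has the required property.

QED
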